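# A short proof of the convergence theorems for the (1+1)-ES in noisy spherical environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jebalia and Auger described the behavior of the scale-invariant $(1+1)$-ES on the sphere under lower bounded noise, scaled either by the step-size or by the fitness. We give a short proof of their main results for both models. All runs started in the past merge when one offspring beats all their current parents. Birkhoff's ergodic theorem then gives positive Harris recurrence and almost sure linear convergence, and a telescoping identity gives the sign of the rate for every step-size. Premature convergence follows from a pathwise bound on the number of accepted offspring. In one boundary case the original statement is incorrect: the announced rate zero holds if and only if a negative moment of the noise factor is infinite. We prove this corrected statement too.

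## 1 Introduction

The $(1+1)$ Evolution Strategy (ES) mutates a single parent and keeps the better of parent and offspring. When the fitness is noisy and the parent is not reevaluated, a lucky evaluation influences all selections until that parent is replaced. Successive steps are then dependent, even on the sphere function.

Following the large-dimension study of Arnold and Beyer [1], Jebalia and Auger [7] compared two noise models in finite dimension. The noise is proportional to the step-size in model **pss** and to the noiseless fitness in model **pf**. Their main results [7, Theorems 3 and 4] say when the algorithm gets stuck and when it converges linearly. As in [7], *linear convergence* means that $\frac1n\ln\|X_n\|$ has a finite limit, the *rate*, of any sign.

Their proof studies a normalized Markov chain, an idea due to Bienvenüe and François [2]. For each model it establishes irreducibility, aperiodicity, small sets and a drift inequality, with details deferred to a technical report. It then applies the geometric ergodicity theorem and the law of large numbers for Harris chains [10].

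The closest later works concern model **pf**. In [8], convergence or divergence is shown to depend on whether negative fitness values can be sampled. Jebalia, Auger and Hansen [9] obtain the corresponding log-linear behavior, again through the theory of Harris chains and, as we recall it, a Doeblin minorization. (Our account of [9] is from memory, and we have not consulted the technical report.)

In this paper we treat both models through one scalar recursion, and the only non-elementary tool is Birkhoff's theorem for an i.i.d. sequence. Constructing a stationary solution from runs started in the remote past is a classical device, known as the method of renovating events [3] or coupling from the past [11, 6]. The events used in Sections 3.3 and 3.4 are pathwise forms of Doeblin's condition. We claim neither these ideas nor the convergence/divergence dichotomy of [8, 9].

Section 2 introduces the recursion, Section 2.1 gives a sufficient condition for linear convergence, and Section 2.2 states the results. Sections 3.1 to 3.4 prove everything except the boundary case, which is corrected in Section 3.5.

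## 2 The noisy (1+1)-ES and its Markov chain

Fix $d\ge1$ and $\sigma,\sigma_\epsilon>0$. Let $\mathcal N_n$ be standard Gaussian vectors in $\mathbb R^d$, and let $\mathcal B_n$ be copies of a real random variable $\mathcal B$ that has a density. All these variables are independent. The parent $X_n$ produces the offspring $\tilde X_n=X_n+\sigma\|X_n\|\mathcal N_n$, whose noisy fitness is

$$\|\tilde X_n\|+\sigma_\epsilon\|X_n\|\mathcal B_n\quad(\textbf{pss}),\qquad\qquad \|\tilde X_n\|+\sigma_\epsilon\|\tilde X_n\|\mathcal B_n\quad(\textbf{pf}).$$

The offspring replaces the parent when this value is at most the stored fitness of the parent. Write that stored fitness as $\|X_n\|U_n$. The chain studied in [7] is $Z_n=U_n-1$. The initial pair $(X_0,Z_0)$ is independent of the variables above, and $X_0\ne0$.

Put $R_n=\|\tilde X_n\|/\|X_n\|$ and $W_n=\sigma_\epsilon\mathcal B_n$. By isotropy, the conditional law of $R_n$ given the past is that of $R=\|\mathrm e_1+\sigma\mathcal N\|$, where $\mathrm e_1=(1,0,\dots,0)$. So the pairs $\xi_n=(R_n,W_n)$ are i.i.d., have independent components, and are independent of $(X_0,Z_0)$. We drop the index to denote a generic copy. Define

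$$T_n=\begin{cases}R_n+W_n&(\textbf{pss})\\ R_n(1+W_n)&(\textbf{pf})\end{cases}\qquad V_n=\frac{T_n}{R_n},\qquad F(u)=P(T\le u).$$

Thus $T_n$ is the offspring's fitness divided by the parent's norm, and $V_n$ is the same fitness divided by the offspring's own norm. In both models,

$$\delta_n=\mathbb 1_{\{T_n\le U_n\}},\qquad U_{n+1}=\delta_nV_n+(1-\delta_n)U_n, \tag{1}$$

$$\ln\|X_n\|=\ln\|X_0\|+\sum_{k=0}^{n-1}\delta_k\ln R_k. \tag{2}$$

The density of $\mathrm e_1+\sigma\mathcal N$ is positive and bounded, with Gaussian tails. Hence $R>0$ almost surely (a.s.), $R$ gives positive probability to every open interval in $(0,\infty)$, and $E|\ln R|<\infty$. Conditioning on $R$ shows that $T$ and $V$ have densities.

### 2.1 A sufficient condition for linear convergence

We call the algorithm *stable on an interval $J$, with rate $\gamma$*, if the following two properties hold.

1. The chain $(Z_n)$ on $J$ has a unique invariant probability $\mu$, which is absolutely continuous. The chain is positive Harris recurrent: from every starting point, it a.s. visits any given set of positive $\mu$-measure infinitely often.
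2. For every initial law on $J$, almost surely,
$$\frac1n\ln\|X_n\|\longrightarrow\gamma=\int E\big[\ln\|\mathrm e_1+\delta(z)\sigma\mathcal N\|\big]\,d\mu(z),\qquad \delta(z)=\mathbb 1_{\{T\le1+z\}}. \tag{3}$$

The integrand in (3) equals $E[\delta(z)\ln R]$.

Extend $(\xi_n)$ to an i.i.d. sequence indexed by $\mathbb Z$. For $k\in\mathbb Z$, let *run $k$* be the solution $(U^k_n)_{n>k}$ of (1) that begins by accepting offspring $k$, so that $U^k_{k+1}=V_k$. Each $U_n^k$ is one of $V_k,\dots,V_{n-1}$. Call $n$ a *reset* if all earlier runs accept offspring $n$:

$$T_n\le U^k_n\quad\text{for all }k<n.$$

**Proposition 1.** *Let $J$ be an interval such that $V-1\in J$ a.s. and $F(1+z)>0$ for all $z\in J$. If $0$ is a reset with positive probability, then the algorithm is stable on $J$. The rate satisfies $\gamma<0$ if $P(T<0)=0$, and $\gamma>0$ otherwise.*

*Proof.* See Section 3.1. □

### 2.2 Main results

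**Assumption 1.** *The noise $\mathcal B$ has a density, and the infimum $m_{\mathcal B}$ of its support lies in $(-\infty,0]$.*

This is weaker than the assumption of [7], which also requires $\mathcal B$ to be integrable and its support to be an interval. We write $a=\sigma_\epsilon m_{\mathcal B}$, so that $W\ge a$ a.s.

**Model pss**

**Theorem 1.** *Under Assumption 1, the following hold for every $\sigma>0$.*

1. *If $a<0$, then for any $Z_0$ the sequence $(X_n)$ is a.s. eventually constant and its limit is nonzero.*
2. *If $a=0$, the algorithm is stable on $[0,\infty)$, with $\gamma<0$.*

*Proof.* See Sections 3.2 and 3.3. □

**Model pf**

**Theorem 2.** *Under Assumption 1, the following hold for every $\sigma>0$.*

1. *If $a\neq-1$, the algorithm is stable on $[a,\infty)$, with $\gamma<0$ for $a>-1$ and $\gamma>0$ for $a<-1$.*
2. *If $a=-1$, the Dirac mass at $-1$ is invariant, but the chain on $[-1,\infty)$ is not irreducible. Moreover:*
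   - *(a) If $E[(1+W)^{-d}]=\infty$, this Dirac mass is the only invariant probability on $[-1,\infty)$, and $\frac1n\ln\|X_n\|\to0$ in probability for every initial law on that interval.*
   - *(b) If $E[(1+W)^{-d}]<\infty$, the algorithm is stable on $(-1,\infty)$, with $\gamma<0$.*

*Proof.* See Sections 3.4 and 3.5. □

These theorems contain Theorems 3 and 4 of [7], except for two assertions made there for $a=-1$, both of which are false.

The first is Harris recurrence with the Dirac mass as invariant measure. The chain never reaches $-1$ from any other point.

The second is that the rate always vanishes. Take $\sigma_\epsilon=1$ and let $\mathcal B$ have density proportional to $(1+x)^de^{-(d+1)x}$ on $[-1,\infty)$. This noise satisfies all the assumptions of [7] and falls under case (b). With the initialization of [7], where $Z_0$ is distributed as $W$, its rate is strictly negative for every $\sigma$.

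## 3 Stability

### 3.1 The ergodic theorem and the proof of Proposition 1

We use Birkhoff's theorem in the following form [4, Chapter 6].

> Let $(\xi_n)_{n\in\mathbb Z}$ be i.i.d., let $h$ be a real measurable function, and put $H_n=h((\xi_{n+j})_{j\in\mathbb Z})$. If $H_0$ is integrable, then $\frac1n\sum_{k=0}^{n-1}H_k$ and $\frac1n\sum_{k=0}^{n-1}H_{-k}$ tend a.s. to $E[H_0]$.

By truncation, this also holds when $H_0$ has constant sign, with a possibly infinite limit.

**The runs merge.** By the ergodic theorem, resets a.s. occur arbitrarily far in the past and in the future. If $r$ is a reset, all runs $k\le r$ equal $V_r$ at time $r+1$ and coincide from then on. Hence, for each $n$, the value $U_n^k$ is the same for all sufficiently negative $k$. Call it $U_n^*$.

The sequence $(U_n^*)$ solves (1), with acceptance indicators that we denote by $\delta_n^*$. Each $U_n^*$ is the same measurable function of $(\xi_{n-1},\xi_{n-2},\dots)$, so the sequence is stationary and $U_n^*$ is independent of $\xi_n$. The law $\mu$ of $U_0^*-1$ is therefore invariant. Since $U_0^*$ is one of the countably many $V_k$, the measure $\mu$ is absolutely continuous and carried by $J$.

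Since $F(U_0)>0$, the actual chain a.s. accepts some offspring $k\ge0$, after which it is run $k$. From the next reset on, it agrees with $U^*$. Thus $U_n=U^*_n$ and $\delta_n=\delta_n^*$ for all large $n$.

**The averages converge.** Apply the ergodic theorem to $\mathbb 1_A(U_n^*-1)$, for a Borel set $A$, and to $\delta_n^*\ln R_n$. Using (2), we obtain almost surely

$$\frac1n\sum_{k=0}^{n-1}\mathbb 1_A(Z_k)\to\mu(A),\qquad\quad\frac1n\ln\|X_n\|\to E[\delta_0^*\ln R_0].$$

The first limit gives Harris recurrence. Taking its expectation under any invariant initial law shows that this law is $\mu$. The second limit is (3), because $U_0^*$ is independent of $\xi_0$.

**The rate is nonzero.** Put $D_k=\delta_k^*\ln|T_k/U_k^*|$. This variable has constant sign:

- If $T>0$ a.s., acceptance means $0<T_0\le U_0^*$. So $D_0\le0$.
- If $P(T<0)>0$, then a.s. $T_k<0$ for some $k<0$. Whether that offspring is accepted or rejected, $U_{k+1}^*<0$, and a negative state stays negative under (1). Acceptance at time $0$ then means $T_0\le U_0^*<0$. So $D_0\ge0$.

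Moreover $P(D_0\ne0)>0$. Indeed, $\delta^*_0=1$ whenever $0$ is a reset, and $P(T_0=U_0^*)=0$ because $T_0$ has a density and is independent of $U_0^*$.

Since $T_k=R_kV_k$, we have

$$D_k=\delta_k^*\ln R_k+\ln|U_{k+1}^*|-\ln|U_k^*|.$$

Average this over $0\le k<n$. The telescoped term $\frac1n(\ln|U_n^*|-\ln|U_0^*|)$ tends to $0$ in probability, because $\ln|U_n^*|$ is a.s. finite and its law does not depend on $n$. Hence $\gamma=E[D_0]$, which has the stated strict sign. □

### 3.2 Model pss: premature convergence when the noise can be negative

Let $a<0$. Put $\rho=a/(a-1)>0$ and $c=a+\rho=a\rho$. Then

$$F(c)\ge P(R\le\rho/2)\,P(W\le a+\rho/2)>0.$$

An accepted offspring with $T_n\le c$ is the last one ever accepted. Indeed, $R_n=T_n-W_n\le\rho$, so $T_n\le a\rho\le aR_n$ and $U_{n+1}=V_n\le a$. Every later offspring has $T_j=R_j+W_j>a$ and is rejected.

Let $\tau$ be the first index $n\ge0$ with $T_n\le c$, which is a.s. finite. Consider the first accepted offspring $n\ge\tau$, if there is one. Either $n=\tau$, or offspring $\tau$ was rejected and $T_n\le U_n=U_\tau<T_\tau$. In both cases $T_n\le c$, so this offspring is the last.

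At most $\tau+1$ offspring are therefore accepted, and each is a.s. nonzero. This proves part 1 of Theorem 1. □

### 3.3 Model pss: linear convergence for nonnegative noise

If $a=0$, then $V=1+W/R\ge1$, so $0$ is a reset whenever $T_0\le1$. We have $F(1)\ge P(R\le\frac12)P(W\le\frac12)>0$, and $T>0$ a.s. Proposition 1 with $J=[0,\infty)$ gives part 2 of Theorem 1. □

### 3.4 Model pf: linear convergence away from the boundary case

Here $V=1+W\ge1+a$, so $0$ is a reset whenever $T_0\le1+a$.

- If $a>-1$, then $T=RV>0$ a.s., and $F(1+a)>0$ because $R$ can be arbitrarily small.
- If $a<-1$, then $P(T<0)=P(V<0)>0$, and $F(1+a)>0$ because $R$ can be arbitrarily large.

Both cases use the independence of $R$ and $V$. Proposition 1 with $J=[a,\infty)$ gives part 1 of Theorem 2. □

### 3.5 Model pf: the boundary case

Let $a=-1$. Then $V,T>0$ a.s., and $F(u)>0$ for every $u>0$. Under (1), the disjoint sets $\{0\}$ and $(0,\infty)$ are both absorbing. So the Dirac mass at $Z=-1$ is invariant and the chain is not irreducible.

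Define the *lifetime* of offspring $k$ by

$$L_k=\min\{j\ge1:\ T_{k+j}\le V_k\}.$$

If offspring $k$ is accepted, the next one accepted is $k+L_k$. Given $\xi_k$, the lifetime is geometric with mean $1/F(V_k)$.

**Lemma 1.** *$E[L]<\infty$ if and only if $E[V^{-d}]<\infty$.*

*Proof.* Write $\wedge$ and $\vee$ for minimum and maximum, and $\asymp$ for equality up to positive constant factors. The density of $\mathrm e_1+\sigma\mathcal N$ is bounded above and below on the unit ball, so $P(R\le r)\asymp1\wedge r^d$.

Put $Y=V^{-d}$ and $m(y)=E[Y\wedge y]$. Then $F(v)\asymp E[1\wedge v^dY]=v^dm(v^{-d})$, and so $E[L]\asymp E[Y/m(Y)]$. Both $m(y)$ and $y/m(y)$ are nondecreasing. Hence, for $y>0$,

$$\frac{Y\wedge y}{m(y)}\le\frac{Y}{m(Y)}\le\frac{Y\vee y}{m(y)}.$$

If $E[Y]<\infty$, the right inequality gives $E[L]<\infty$. If $E[Y]=\infty$, the left member has mean $1$ and tends to $0$ a.s. as $y\to\infty$. By dominated convergence it has no integrable majorant, so $E[L]=\infty$. □

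**Case (a): $E[L]=\infty$.** Fix $t>0$. The lifetimes of the offspring accepted before time $n$, the last one excepted, sum to at most $n$. Hence

$$\sum_{k=0}^{n-1}\delta_k\,(L_k\wedge n)\le2n.$$

Now $\delta_k\ge\mathbb 1_{\{U_k>t\}}\mathbb 1_{\{T_k\le t\}}$, and $U_k$ is independent of $(T_k,L_k)$. Taking expectations gives

$$\frac1n\sum_{k=0}^{n-1}P(U_k>t)\le\frac{2}{E\big[(L_0\wedge n)\mathbb 1_{\{T_0\le t\}}\big]}\longrightarrow0. \tag{4}$$

To justify the limit, note that the denominator increases to

$$E\big[\mathbb 1_{\{T\le t\}}/F(V)\big]\ge P(R\le1)\,E\big[\mathbb 1_{\{V\le t\}}/F(V)\big].$$

This is infinite, because $E[1/F(V)]=\infty$ while $1/F(V)\le1/F(t)$ on $\{V>t\}$.

Under an invariant initial law, (4) forces $P(U_0>t)=0$ for all $t>0$. This proves uniqueness.

Finally, $\delta_k\le\mathbb 1_{\{U_k>t\}}+\mathbb 1_{\{T_k\le t\}}$, and $U_k$ is independent of $R_k$. So (2) and (4) give

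$$\limsup_{n\to\infty}E\left|\frac1n\ln\frac{\|X_n\|}{\|X_0\|}\right|\le E\big[|\ln R|\,\mathbb 1_{\{T\le t\}}\big].$$

The right side tends to $0$ as $t\downarrow0$. The rate is therefore $0$, which is also the value of the integral in (3) for the Dirac mass at $-1$.

**Case (b): $E[L]<\infty$.** For $k<0$ we have $U_0^k=V_j$, where $j$ is the last offspring accepted by run $k$ before time $0$. This index satisfies $L_j\ge-j$. Since

$$\sum_{j<0}P(L_j\ge-j)=E[L]<\infty,$$

there are a.s. only finitely many such indices. Hence $\ell=\inf_{k<0}U_0^k$ is a.s. positive. It is independent of $T_0$, so $0$ is a reset with probability $E[F(\ell)]>0$. Proposition 1 with $J=(-1,\infty)$ completes the proof of Theorem 2. □

## 4 Discussion and conclusion

Outside the boundary case, linear convergence has the same cause in both models. The normalized fitness of the parent is at least $1+a$, and an offspring satisfies $T_n\le1+a$ with positive probability. Such an offspring erases the memory of the chain.

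This observation replaces the separate verifications of irreducibility, aperiodicity, small sets and drift in [7]. Because it is used pathwise, it also removes the need for the general theorems on Harris chains, on which a proof by minorization still relies. The invariant measure is constructed directly, and the ergodic theorem applies to the increments $\delta_n^*\ln R_n$ as they stand.

The conclusions are also stronger than those of [7]. The limit (3) holds almost surely, the rate is nonzero for every $\sigma$ rather than almost every $\sigma$, and the noise need not be integrable.

In the boundary case of model **pf**, the rate vanishes exactly when the mean lifetime $E[L]$ is infinite. This covers every noise whose density is bounded away from zero near its lower endpoint, uniform noise for example, and for these the rate announced in [7] is correct. When the density vanishes fast enough at that endpoint, the rate is strictly negative.
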